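\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\phi}{\varphi}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
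\newcommand{\hphi}{\widehat\phi}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nm}[1]{\lVert#1\rVert}

\title{Sieve instrumental regression loses half a derivative per regressor\\ for almost every finitely smooth design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unpenalized sieve two-stage least squares estimator in nonparametric instrumental regression, without link or stability conditions. The vectors of $d$ regressors and of $q\ge d$ instruments are each uniform on a cube. Their joint density, the design, is bounded above and below and lies in a ball of finite smoothness. The sieves are generated by bounded Lipschitz orthonormal bases.

We prove that for almost every design, in the sense of prevalence, the best rate of this estimator over a Sobolev ellipsoid of order $\nu>d/2$ is, up to logarithms, the minimax rate for order $\nu-d/2$. No choice of the two sieve dimensions avoids the loss, not even one made with knowledge of the structural function. The result rests on a lower bound which, for a suitable error distribution, holds for all dimensions simultaneously. The loss is caused by the method. For almost every design, a data-driven penalized estimator, which requires only a bound on the error moments, attains the minimax rate in probability without a logarithmic factor.
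\end{abstract}

\noindent{\footnotesize\textbf{Keywords:} Minimax theory, Dimension reduction, Link condition, Prevalence, Adaptive estimation.}

\section{Nonparametric instrumental regression}

In nonparametric instrumental regression, a response $Y$, an endogenous regressor $Z$ and an instrument $W$ satisfy
\begin{equation}\label{model}
Y=\phi(Z)+U,\qquad \E[U|W]=0,
\end{equation}
and the structural function $\phi$ is to be estimated from $n$ independent copies of $(Y,Z,W)$. With $Th:=\E[h(Z)|W]$, it solves the ill-posed equation $T\phi=\E[Y|W]$, in which the operator is unknown as well \cite{NP,HH}.

A standard method is dimension reduction. One replaces $\phi$ by a combination of $J$ basis functions and applies two-stage least squares, with $K\ge J$ functions of $W$ as instruments. Johannes and Schwarz \cite{JS} prove that a thresholded version with $K=J$ is minimax optimal, and they select $J$ from the data when the eigenfunctions of $T^*T$ are known. Asin and Johannes \cite{AJ} remove the need for this knowledge. Related optimality and adaptation results are given in \cite{BCK,CR,CC,CCK}. This theory relies on assumptions which tie $T$ to the basis. One is the link condition, by which $\nm{Th}^2$ is equivalent to a sum of the squared coefficients of $h$ with non-increasing weights. It is supplemented in \cite{JS,AJ} by an extended link condition. A weaker assumption, of the type used in \cite{BCK,CC}, is the stability condition
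\begin{equation}\label{BCK}
\kappa_J\,\nm{TE_J^\perp\phi}\le C\,\nm{E_J^\perp\phi},\qquad \kappa_J:=\sup_{0\ne h\in\cE_J}\nm h/\nm{Th},
\end{equation}
where $\cE_J$ is the sieve and $E_J^\perp\phi$ is the neglected part of $\phi$. Recent work on kernel methods also uses link conditions \cite{MLCG,BV}.

One would like to know whether such assumptions are technical conveniences, so that dimension reduction is in fact optimal for a typical joint distribution of $(Z,W)$. For identification, the corresponding question has a reassuring answer: $T$ is generically injective \cite{An,CCLN}. Those results do not concern rates. We show that for rates the answer is negative.

Let us sketch the reason for scalar $Z$ and $W$. If the joint density has smoothness $\alpha$, then the frequencies beyond $J$ contribute at most a multiple of $J^{-2\alpha}$ to the squared Hilbert--Schmidt norm of $T$. About $J$ directions near the cut-off share this amount, so that most of them are damped by a factor $J^{-\alpha-1/2}$. A single direction, however, may be damped by as little as $J^{-\alpha}$. For almost every density, the neglected part of $\phi$ is such a direction. Least squares attributes its image to the retained functions and thereby multiplies the bias by $\sqrt J$.

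Our main result, Theorem~\ref{thm:main}, establishes this for the estimator itself, under uniform marginals and the regularity conditions of Section~\ref{sec:ass}. Fix a structural function of exact smoothness $p>1/2$ in the sense of Assumption~\ref{ass:phi}, and put $a=\alpha+1/2$. For almost every design and a suitable error distribution, the squared error of the trigonometric sieve estimator is, up to logarithms, at least
\[
\min\Big\{1,\ J^{1-2p}+\frac{J^{2a+1}}n+\Big(\frac{KJ^{2a}}n\Big)^2\Big\},
\]
simultaneously for all $J\le K\le n$. Under a link condition the first term would be $J^{-2p}$. A matching upper bound shows that the best rate of dimension reduction is $n^{-(2p-1)/(2p+2a)}$ up to logarithms. The minimax rate, in contrast, is still $n^{-2p/(2p+2a+1)}$, and we attain it with a data-driven penalized estimator. Thus truncation and penalization are generically not interchangeable in this model.

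Several of the underlying ideas are known. Seidman \cite{Se} constructed an operator for which least squares projection diverges even with exact data. What we add is that a failure of this kind is generic, that its size can be determined, and that neither additional instruments nor a selection rule removes it. Prevalence is due to \cite{Ch,HSY}, its version for convex sets to \cite{AZ}, and its use in instrumental regression to Andrews \cite{An}. The third term above is the familiar many-instrument bias \cite{Be}.

The article is organized as follows. Section~\ref{sec:minimax} contains the minimax lower bound and the results on dimension reduction, with an illustration under classical smoothness assumptions. The penalized estimator is constructed in Section~\ref{sec:adapt}. Proofs and auxiliary results are collected in the appendix.

\section{Minimax theory and dimension reduction}\label{sec:minimax}

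\subsection{Basic model assumptions}\label{sec:ass}

Let $Z$ and $W$ be uniformly distributed on $[0,1]^d$ and $[0,1]^q$. For scalar variables this is the setting of the illustrations in \cite{JS}. We call the joint density $\pi$ of $(Z,W)$ the \emph{design}, so that $Th(w)=\int h(z)\pi(z,w)\,dz$. We write $\nm\cdot$ for $L^2$-, Euclidean and operator norms, and $\nm\cdot_\HS$ for the Hilbert--Schmidt norm. The following assumption is in force throughout.

\begin{assumption}\label{ass:basis}
The systems $\{e_j\}_{j\ge1}$ and $\{f_l\}_{l\ge1}$ are orthonormal bases of $L^2[0,1]^d$ and $L^2[0,1]^q$ with $e_1=f_1=1$. For some $\eta\ge1$ and all $j$, the functions $e_j$ and $f_j$ are bounded by $\eta$ and have Lipschitz constant at most $\eta j^\eta$.
\end{assumption}

Trigonometric bases satisfy it. So do the usual compactly supported Lipschitz wavelets after each resolution level has been rotated by a discrete cosine matrix, which leaves the spans of complete levels unchanged (compare \cite{Ci}).

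Let $\cE_k$ and $\cF_k$ be the spans of the first $k$ functions of the two bases. Let $E_k,F_k$ be the orthogonal projections on them and $E_k^\perp,F_k^\perp$ the complementary projections. Put $[h]_j:=\langle h,e_j\rangle$. For $p>1/2$ and $\rho>0$ we consider the ellipsoid
\[
\cW_p^\rho:=\Big\{h\;\Big|\;\sum\nolimits_j j^{2p}[h]_j^2\le\rho\Big\}.
\]
For $\sigma>0$, let $\cU_\sigma$ be the class of conditional laws of $U$ given $(Z,W)$ with $\E[U|W]=0$ and $\E[U^4|W]\le\sigma^4$. The symbol $\sup_{\phi,U}$ denotes the supremum over $\cW_p^\rho$ and $\cU_\sigma$, with the design held fixed.

Given $\alpha\ge\beta>0$ and $M>1$, let $\cD$ be the convex set of designs with $1/M\le\pi\le M$ and
\begin{equation}\label{class}
\nm{TE_k^\perp}_\HS^2\le Mk^{-2\alpha},\qquad \nm{F_k^\perp T}_\HS^2\le Mk^{-2\beta}\qquad\text{for all }k\ge1.
\end{equation}
The left-hand sides are the squared $L^2$-errors made by truncating the expansion of $\pi$ in $z$ and in $w$. Hence \eqref{class} is a smoothness assumption on the density and nothing more. We set
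\[
a:=\alpha+\tfrac12,\qquad \lambda_k:=k^{-2a},\qquad R_n^*:=n^{-2p/(2p+2a+1)},\qquad R_n^\diamond:=n^{-(2p-1)/(2p+2a)}.
\]
Note that $R_n^\diamond$ is obtained from $R_n^*$ on replacing $p$ by $p-1/2$.

\subsubsection*{Almost every design}
Let $\cX$ be the linear space of bounded kernels which integrate to zero in each variable and whose integral operators satisfy \eqref{class} with some finite constant in place of $M$.

\begin{definition}\label{def:ae}
A Borel set $\mathcal N\subset\cD$ is \emph{shy} if there is a random element $\Xi$ of $\cX$, called a \emph{probe}, such that $\P(x+t\Xi\in\mathcal N)=0$ for all $x\in L^2[0,1]^{d+q}$ and all $t>0$. A property holds for \emph{almost every design} if it holds on $\cD$ outside a shy set.
\end{definition}

This is a form of the relative prevalence of \cite{AZ}, with Borel sets taken in $L^2$. The union of two shy sets is shy, since independent probes may be added. To interpret the definition, choose $\varepsilon$ so small that $\pi^*:=1+\varepsilon\Xi$ lies in $\cD$ with positive probability, and condition on this event. Then for \emph{every} $\pi_0\in\cD$ and \emph{every} $t\in(0,1]$, the mixture $(1-t)\pi_0+t\pi^*$ has the property almost surely. One of our probes is
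\begin{equation}\label{probe0}
\Xi_0(z,w):=\sum_{l,j\ge2}\max(j,l/2)^{-\alpha-1}\,\xi_{lj}\,e_j(z)f_l(w),
\end{equation}
where the $\xi_{lj}$ are independent and standard normal.

\subsection{Complexity of the problem: a lower bound}

The following benchmark is obtained by the argument of \cite{CR,JS}.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that for every $\pi\in\cD$, every $n$ and every estimator $\tphi$, which may depend on $\pi$,
\[
\sup_{\phi,U}\P\big(\nm{\tphi-\phi}^2\ge cR_n^*\big)\ge1/8 .
\]
\end{theorem}

Theorem~\ref{thm:adapt} will show that $R_n^*$ is the minimax rate for almost every design. All our upper bounds use the next inequality in place of a link condition.

\begin{proposition}\label{prop:stab}
For almost every design there are $D,k_0\ge1$ such that
\begin{equation}\label{stab}
\nm{E_kh}^2\le D\big(\lambda_k^{-1}\nm{F_{3k}Th}^2+\nm{E_k^\perp h}^2\big)\qquad\text{for all }k\ge k_0,\ h\in L^2[0,1]^d.
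\end{equation}
The kernel $\Xi_0$ is a probe for this property.
\end{proposition}

\subsection{Estimation by dimension reduction}

\subsubsection*{Definition of the estimator}
Let $1\le J\le K\le n$. Denote by $P$ the orthogonal projection in $\mathbb R^n$ on the span of the vectors $(f_l(W_i))_{i\le n}$, $l\le K$, and by $m\le K$ its rank. For the trigonometric basis, $m=K$ almost surely. The sieve two-stage least squares estimator is
\[
\hphi_{J,K}:=\operatorname*{argmin}_{h\in\cE_J}\nm{P\,(Y_i-h(Z_i))_{i\le n}}
\]
if the minimizer is unique, and zero otherwise. The thresholded estimator of \cite{JS,AJ} equals either $\hphi_{J,J}$ or zero, so the lower bounds below apply to it too. Define
\[
\Delta_n(J,K):=J^{1-2p}+\frac J{n\lambda_J}+\Big(\frac m{n\lambda_J}\Big)^2 .
\]

\subsubsection*{The lower bound}
The loss will be shown for each individual function of the following kind. Call $k$ \emph{dyadic} if it is a power of two, and put $\phi_{(k)}:=(E_{2k}-E_k)\phi$.

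\begin{assumption}\label{ass:phi}
There are $p>1/2$, $c_1>0$ and $\alpha'<\alpha$ such that for all large dyadic $k$,
\[
(\log k)^{-c_1}\le k^{2p}\nm{\phi_{(k)}}^2\le(\log k)^{c_1}\qquad\text{and}\qquad \nm{\phi_{(k)}}_\infty\le k^{\alpha'}\nm{\phi_{(k)}}.
\]
\end{assumption}

The first condition says that $\phi$ has smoothness exactly $p$. The second holds automatically if $\alpha>1/2$, by the Cauchy--Schwarz inequality. We consider errors of the form
\begin{equation}\label{error}
U=\varsigma\,\{V+\mu(Z)-T\mu(W)\},
\end{equation}
where $\varsigma>0$, the function $\mu$ is bounded, and $V$ is standard normal and independent of $(Z,W)$.

\begin{theorem}\label{thm:main}
Let $\phi$ satisfy Assumption~\ref{ass:phi}. For almost every design there is $C>0$ such that the inequality
\begin{equation}\label{main}
\nm{\hphi_{J,K}-\phi}^2\ge(\log n)^{-C}\min\{1,\Delta_n(J,K)\}
\end{equation}
holds almost surely, for all large $n$, in each of the following cases:
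\begin{itemize}
\item[(i)] for any given error \eqref{error}, simultaneously for all $1\le J\le K\le\min(n,J\log n)$;
\item[(ii)] for some error \eqref{error} whose law belongs to $\cU_\sigma$ and does not depend on $n$, simultaneously for all $1\le J\le K\le n$.
\end{itemize}
\end{theorem}

Some endogeneity is needed in (ii). For $m=n$ the estimator is ordinary least squares, which is appropriate when $\mu=0$.

\subsubsection*{The upper bound}

\begin{theorem}\label{thm:upper}
Let $\pi\in\cD$ satisfy \eqref{stab}, as almost every design does. Let $J=J_n\to\infty$ and $K=K_n$ be deterministic, with $3J\le K\le n^{1-\varepsilon}\lambda_J$ for some $\varepsilon>0$. Then for some $C>0$,
\[
\sup_{\phi,U}\P\big(\nm{\hphi_{J,K}-\phi}^2>(\log n)^C\Delta_n(J,K)\big)\to0 .
\]
\end{theorem}

Together the two theorems determine the best rate of dimension reduction up to logarithms.

\begin{corollary}\label{cor:rate}
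Let $p>1/2$ and $\rho,\sigma>0$. For almost every design there is $C>0$ such that
\[
\sup_{\phi,U}\P\Big(\min_{1\le J\le K\le n}\nm{\hphi_{J,K}-\phi}^2\ge(\log n)^{-C}R_n^\diamond\Big)\to1,
\]
while for $J=\lceil n^{1/(2p+2a)}\rceil$,
\[
\sup_{\phi,U}\P\big(\nm{\hphi_{J,3J}-\phi}^2>(\log n)^{C}R_n^\diamond\big)\to0 .
\]
\end{corollary}

The minimum stands inside the probability, so every rule for selecting $(J,K)$ is covered. There is no conflict with the known optimality theorems, because their hypotheses hold only on a shy set.

\begin{proposition}\label{prop:fail}
Let $\phi$ satisfy Assumption~\ref{ass:phi}. For almost every design there is $C>0$ such that
\[
\kappa_k\nm{TE_k^\perp\phi}\ge\sqrt k\,(\log k)^{-C}\nm{E_k^\perp\phi}\qquad\text{for all large dyadic }k.
\]
In particular, almost every design violates \eqref{BCK}, and it violates the link condition with respect to $\{e_j\}$ for every positive non-increasing weight sequence.
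\end{proposition}

\subsubsection*{A Gaussian random design}
The exceptional set in Theorem~\ref{thm:main} depends on $\phi$, and a shy set can have full measure under a particular prior. It is therefore of interest to consider also an ordinary random density, drawn without reference to $\phi$. There the choice $K=J$ of \cite{JS,AJ} fails for a second reason: square random matrices are badly conditioned.

\begin{theorem}\label{thm:gauss}
Let $\pi=1+t\Xi_0$, conditioned on belonging to $\cD$, where $t>0$ is so small that this event has positive probability. Let $\phi$ satisfy Assumption~\ref{ass:phi} with $p\ge5/4$, and let the error be of the form \eqref{error}. Then there is $C>0$ such that almost surely, for all large $n$,
\[
\min_{1\le J\le n}\nm{\hphi_{J,J}-\phi}^2\ge(\log n)^{-C}\,n^{-(2p-1)/(2p+2a+1)}.
\]
In contrast, for almost all realizations of $\pi$ and $J=\lceil n^{1/(2p+2a+1)}\rceil$, we have $\sup_{\phi,U}\P(\nm{\hphi_{J,3J}-\phi}^2>(\log n)^CR_n^*)\to0$.
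\end{theorem}

Overidentification thus cures this second defect, whereas it cannot cure the one in Theorem~\ref{thm:main}.

\subsubsection*{Illustration: classical smoothness}
Take trigonometric bases ordered by frequency, and let $q\ge d$. With $\alpha=r/d$ and $\beta=r/q$, condition \eqref{class} describes a ball of the periodic Nikol'skii space $B^r_{2,\infty}$. With $p=\nu/d$, the set $\cW_p^\rho$ is a Sobolev ellipsoid of order $\nu>d/2$. Then
\[
R_n^*=n^{-\nu/(\nu+r+d)}\qquad\text{and}\qquad R_n^\diamond=n^{-(\nu-d/2)/(\nu+r+d/2)},
\]
so that $d/2$ derivatives are lost. For $\nu=r=2$, the two rates are $n^{-2/5}$ and $n^{-1/3}$ with one regressor, and $n^{-2/7}$ and $n^{-1/11}$ with three.

\section{Adaptive estimation by penalization}\label{sec:adapt}

The loss arises because the coefficients beyond the cut-off are forced to vanish. We now keep them and penalize them. Penalized estimators are classical \cite{Na,CP}, as is the derivation of their rates from a stability inequality \cite{CY}. Here the balance between fit and penalty is computed from the estimated operator. The remaining parameter is selected by the method of Goldenshluger and Lepski \cite{GL}, as in \cite{AJ}. Let
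\[
\widehat g_K:=\Big(\frac1n\sum_{i=1}^nY_if_l(W_i)\Big)_{l\le K},\quad
\widehat T_Kh:=\Big(\frac1n\sum_{i=1}^nh(Z_i)f_l(W_i)\Big)_{l\le K},\quad
\pen_k(h):=\sum_{j>k}\frac jk[h]_j^2,
\]
and let $\cK_n$ be the set of dyadic integers in $[\log n,n]$.

\begin{definition}\label{def:adapt}
(i) For $k,K\in\cK_n$, let $\widehat w_{k,K}$ be the smallest $w\ge0$ such that
\[
\nm h^2\le w\nm{\widehat T_Kh}^2+4\pen_k(h)\qquad\text{for all }h\in\cE_n,
\]
and $\widehat w_{k,K}:=\infty$ if there is none. Put $\widehat v_k:=\min_{K\in\cK_n}\sigma^2K\widehat w_{k,K}/n$.

(ii) If $\widehat v_k<\infty$, take the smallest $K$ attaining this minimum and set
\[
\tphi_k:=\operatorname*{argmin}_{h\in\cE_n}\big\{\widehat w_{k,K}\nm{\widehat g_K-\widehat T_Kh}^2+4\pen_k(h)\big\}.
\]

(iii) With $k$ and $k'$ restricted to the indices for which $\widehat v$ is finite, let
\[
\Upsilon_k:=\max_{k'\ge k}\big(\nm{\tphi_k-\tphi_{k'}}^2-12\widehat v_{k'}\big)_+,\qquad \widehat k:=\operatorname*{argmin}_k\{\Upsilon_k+12\widehat v_k\}.
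\]
The estimator is $\tphi_{\widehat k}$. It is zero if there is no such index.
\end{definition}

The construction uses the moment bound $\sigma$, but none of $p,\rho,\alpha,\beta,M,D$, and no eigenfunction of $T^*T$.

\begin{theorem}\label{thm:adapt}
Let $\pi\in\cD$ satisfy \eqref{stab}, as almost every design does. For all $p>1/2$ and $\rho>0$ there is $C>0$, depending also on the design, such that
\[
\sup_{\phi,U}\P\big(\nm{\tphi_{\widehat k}-\phi}^2>CR_n^*\big)\to0 .
\]
\end{theorem}

\subsubsection*{Illustration: classical smoothness (continued)}
Let $d=q=1$, $r=2$ and $\phi(z)=|z-1/2|$. This function satisfies Assumption~\ref{ass:phi} with $p=3/2$ and lies in an ellipsoid of every smaller order. For almost every design, every error in $\cU_\sigma$ and every $\varepsilon>0$, the squared error of $\tphi_{\widehat k}$ is $O_P(n^{-1/3+\varepsilon})$. Under the error of Theorem~\ref{thm:main}(ii), the best of all the estimators $\hphi_{J,K}$ has squared error at least $n^{-1/4}$, up to logarithms.

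\section{Conclusion}

In the finitely smooth classes considered here, the assumptions which make dimension reduction optimal fail for almost every design, and so does its optimality. The classical rate remains attainable, but the unpenalized sieve estimator misses it by half a derivative per regressor, however its dimensions are chosen.

The lower bounds do not apply to sieve estimators with a smoothness constraint or penalty, and Section~\ref{sec:adapt} shows that they cannot be extended to all of these. We have not determined the logarithmic factors in Corollary~\ref{cor:rate}. Nor have we treated non-nested sieves, non-uniform marginals, or generic designs within infinitely smoothing classes.

\appendix
\section{Proofs}

We write $s_i(B)$ for the $i$-th largest singular value of $B$, and $B^+$ for its Moore--Penrose inverse. We use freely that
\[
s_{i+j-1}(A+B)\le s_i(A)+s_j(B),\qquad s_{i+j-1}(AB)\le s_i(A)s_j(B).
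\]
The notation $x\preceq y$ means that $x\le(\log n)^Cy$ for all large $n$, with $C$ independent of $n$ and of all indices. \emph{Eventually} means: almost surely, for all large $n$, simultaneously for all admissible indices not exceeding $n$. There are at most three such indices. By the Borel--Cantelli lemma, a failure probability $O(n^{-5})$ for given indices therefore suffices.

For functions $h$ of $z$ and $g$ of $w$, put
\[
\bZ h:=n^{-1/2}(h(Z_i))_{i\le n},\qquad \bW g:=n^{-1/2}(g(W_i))_{i\le n},\qquad \bN:=\bZ-\bW T .
\]
Let $\bW_L$ be the restriction of $\bW$ to $\cF_L$, and let $\bV:=n^{-1/2}(V_i)_{i\le n}$. On $\cE_J$ we define
\[
X:=P\bZ,\qquad S:=P\bW T,\qquad N:=P\bN,\qquad\text{so that }X=S+N.
\]
Let $Q_S$ be the projection on the range of $S$. If $X$ is injective, then
\begin{equation}\label{delta}
\delta:=\hphi_{J,K}-E_J\phi=X^+(y+Pu),\qquad y:=P\bW TE_J^\perp\phi,\quad u:=\bN E_J^\perp\phi+n^{-1/2}(U_i)_{i\le n},
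\end{equation}
and $\nm{\hphi_{J,K}-\phi}^2=\nm\delta^2+\nm{E_J^\perp\phi}^2$. Under \eqref{error} we have $u=\bN(E_J^\perp\phi+\varsigma\mu)+\varsigma\bV$. We abbreviate
\[
b:=J^{1/2-p},\qquad v:=J/(n\lambda_J),\qquad \tau:=m/(n\lambda_J),
\]
so that $\Delta_n=b^2+v+\tau^2$. Finally, $\Pi$ denotes the projection on the span of those left singular vectors of $S$ whose index exceeds $\lfloor J/9\rfloor$ and whose singular value is at least $\sqrt{\lambda_J}/\log^2n$. Ties are broken by a fixed measurable rule. The projections $P,Q_S,\Pi$ depend on the sample only through $W_1,\dots,W_n$, and $\Pi P=\Pi$.

\subsection*{Minimax theory}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil n^{1/(2p+2a+1)}\rceil$. By \eqref{class}, there is a set $I$ of $k$ indices in $(k,3k]$ with $\nm{Te_j}^2\le M\lambda_k$. For $\theta\in\{-1,1\}^I$ put
\[
\phi_\theta:=(c_0k^{-2p-1})^{1/2}\sum_{j\in I}\theta_je_j,\qquad Y:=T\phi_\theta(W)+\sigma V/2 .
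\]
Then $\sum_jj^{2p}[\phi_\theta]_j^2\le3^{2p}c_0$ and $\nm{\phi_\theta}_\infty\le\eta\sqrt{c_0}$. The error $U=Y-\phi_\theta(Z)$ is centered given $W$, and $\E[U^4|W]^{1/4}\le3^{1/4}\sigma/2+2\eta\sqrt{c_0}$. For small $c_0$, all these models are therefore admissible.

Changing one sign gives a Kullback--Leibler divergence of at most $8nc_0k^{-2p-1}M\lambda_k/\sigma^2\le 8c_0M/\sigma^2$, which is at most $1/2$ for small $c_0$. Let $\theta$ be uniformly distributed. By Pinsker's inequality, the sign of $[\tphi]_j$ differs from $\theta_j$ with probability at least $1/4$. The number of wrong signs is at most $k$, so it is at least $k/8$ with probability at least $1/8$. On this event $\nm{\tphi-\phi_\theta}^2\ge c_0k^{-2p}/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
By Lemma~\ref{lem:probe}, $\Xi_0\in\cX$. Fix $x$ and $t$, and consider the rows $2\le l\le3k$ of the coefficient matrix of $x+t\Xi_0$. Let $B'$ consist of the columns $2\le j\le k$ and $B''$ of the columns $j>k$. Let $Q$ project on the orthogonal complement of the first $k-1$ left singular vectors of $B''$. Then $Q$ has rank $2k$ and is independent of $B'$.

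The entries of $B'$ are independent Gaussian variables with standard deviation at least $t(2k)^{-\alpha-1}$. We may thus write $B'=B_0+t(2k)^{-\alpha-1}G$, where $G$ has independent standard normal entries and is independent of $(B_0,B'')$. We apply Lemma~\ref{lem:shift} conditionally on $(B_0,B'')$ and then the Borel--Cantelli lemma. This shows that almost surely, for all large $k$, the smallest singular value of $QB'$ is at least $ct\sqrt{\lambda_k}$.

If $x+t\Xi_0\in\cD$, then $\nm{QB''}^2\le\nm{B''}_\HS^2/k\le M\lambda_k$. Hence, for all $h$,
\[
ct\sqrt{\lambda_k}\,\nm{(E_k-E_1)h}\le\nm{F_{3k}Th}+\sqrt{M\lambda_k}\,\nm{E_k^\perp h}.
\]
Since $Z$ is uniform, we also have $[h]_1=\langle Th,f_1\rangle$. This proves \eqref{stab}.
\end{proof}

\subsection*{Dimension reduction: lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a design for which \eqref{stab} and the conclusion of Lemma~\ref{lem:alias} hold. We first prove (ii). Independently of the $(Z_i,W_i,V_i)$, draw
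\begin{equation}\label{mu}
\mu:=\sum_{j\ge1}\frac{\zeta_j}{\sqrt j\,(1+\log j)^2}\,e_j
\end{equation}
with independent standard normal $\zeta_j$. By Lemma~\ref{lem:probe}, $\mu$ is almost surely bounded. We show that for each $\varsigma\in\{1,1/2,1/3,\dots\}$, inequality \eqref{main} holds eventually under the joint law of $\mu$ and the sample. By Fubini's theorem, one bounded $\mu$ then works for all these $\varsigma$, and a small $\varsigma$ gives a law in $\cU_\sigma$. All bounds below hold eventually.

By Lemma~\ref{lem:sample}(b,c), if $m\ge J\ge\log^2n$, then $\nm N^2\preceq m/n$ and $\nm N_\HS^2\succeq mJ/n$. Moreover, $\nm N_\HS^2\le3i\nm N^2+Js_{3i}(N)^2$ whenever $3i\le J$. We can therefore fix $C_1$ such that
\begin{equation}\label{Nlow}
s_{3i_1}(N)^2\succeq m/n\qquad\text{for }i_1:=\lfloor J/(\log n)^{C_1}\rfloor,
\end{equation}
provided that $m\ge J\ge(\log n)^{C_1+3}$.

If $J<(\log n)^{C_1+3}$, the loss is at least $\nm{E_J^\perp\phi}^2\succeq1$. If $X$ is not injective, it equals $\nm\phi^2>0$. We exclude both cases from now on. In particular $m\ge J$, so that $v\le\tau$. By Lemma~\ref{lem:sample}(a,b),
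\begin{equation}\label{Xup}
s_i(X)^2\preceq\lambda_i+m/n\qquad(1\le i\le J).
\end{equation}

\emph{Step 1: the variance.} Take $i=\lceil J/2\rceil$. By \eqref{Xup},
\[
s_i(X^+)^2=s_{J+1-i}(X)^{-2}\succeq(\lambda_J+m/n)^{-1}.
\]
Given everything except $\bV$, the vector $\delta$ is a translate of $\varsigma X^+\bV$. Lemma~\ref{lem:ball} yields
\begin{equation}\label{step1}
\nm\delta^2\succeq\frac{J}{n\lambda_J+m}=\frac v{1+\tau}.
\end{equation}

\emph{Step 2: many instruments.} Since $X^tN=X^tX\,X^+N$ and $S^tN=S^tQ_SN$, we have
\[
N^tN=X^tX\,X^+N-S^tQ_SN .
\]
Consequently,
\[
s_{3i_1}(N)^2\le s_{i_1}(X)^2\,s_{i_1}(X^+N)+s_{i_1}(S)\,\nm{Q_SN}.
\]
Here $\lambda_{i_1}\preceq\lambda_J$, and $\nm{Q_SN}^2\preceq J/n$ by Lemma~\ref{lem:sample}(b). We insert \eqref{Nlow}, \eqref{Xup} and Lemma~\ref{lem:sample}(a), and divide by $\lambda_J(1+\tau)$. This gives
\[
\frac\tau{1+\tau}\preceq s_{i_1}(X^+N)+\Big(\frac v{1+\tau}\Big)^{1/2}.
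\]
Given everything except $\zeta_1,\dots,\zeta_J$, the vector $\delta$ is a translate of $\varsigma X^+NE_J\mu$. The coefficients of $E_J\mu$ have variances $\succeq1/J$, and $i_1\ge\log^2n$. By Lemma~\ref{lem:ball},
\[
\nm\delta^2\succeq(i_1/J)\,s_{i_1}(X^+N)^2\succeq s_{i_1}(X^+N)^2 .
\]
In combination with \eqref{step1} we obtain
\begin{equation}\label{step2}
\nm\delta\succeq\tau/(1+\tau).
\end{equation}

Let $C_2$ be a large constant. If $\tau\ge(\log n)^{-C_2}$, then \eqref{step2} proves \eqref{main}. So assume that $v\le\tau<(\log n)^{-C_2}$. Then $\nm\delta\succeq\sqrt v+\tau$, and it remains to prove $\nm\delta\succeq b$. The exponents hidden in the following steps do not depend on $C_2$, once it is large.

\emph{Step 3: the neglected part of $\phi$ reaches the small singular values.} Let $i=\lfloor J/9\rfloor$. Inequality \eqref{stab} with $k=3i$ and $h\in\cE_{3i}$ gives $s_{3i}(F_JTE_J)^2\ge\lambda_J/D$. As $K\ge J$, we have $\bW_J^tS=\bW_J^t\bW TE_J$. By Lemma~\ref{lem:sample}(d), the distance of this matrix from $F_JTE_J$ is $\preceq\sqrt{v\lambda_J}$. For large $C_2$ it follows that
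\[
s_{3i}(\bW_J^tS)\ge\tfrac12\sqrt{\lambda_J/D}.
\]
By the definition of $\Pi$, we can write $S=S_1+\Pi S+S_2$ with $\rk S_1\le i$ and $\nm{S_2}\le\sqrt{\lambda_J}/\log^2n$. Since $\nm{\bW_J}\le\log n$,
\[
s_{2i}(\bW_J^t\Pi)\,\nm{\Pi S}\ge s_{2i}(\bW_J^t\Pi S)\ge\tfrac12\sqrt{\lambda_J/D}-\sqrt{\lambda_J}/\log n .
\]
On the other hand, $\nm{\Pi S}\le s_i(S)\preceq\sqrt{\lambda_J}$, because $1/n\le\lambda_J$. Thus $s_{2i}(\Pi\bW_J)\succeq1$, and Lemma~\ref{lem:alias} gives
\begin{equation}\label{step3}
\nm{\Pi y}\succeq\sqrt{\lambda_J}\,b .
\end{equation}

\emph{Step 4: the normal equations.} The residual $\br:=y+Pu-X\delta$ satisfies $X^t\br=0$ and $\nm\br\le\nm y+\nm{Pu}$. By \eqref{class} and Assumption~\ref{ass:phi}, $\nm{TE_J^\perp\phi}^2\preceq J^{-2\alpha-2p}=\lambda_Jb^2$. Lemma~\ref{lem:sample}(e) therefore gives $\nm\br\preceq\sqrt{\lambda_J}(b+\sqrt\tau)$. From $S^t\br=-N^t\br$ and the definition of $\Pi$ we conclude that
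\[
\nm{\Pi\br}\le\frac{\log^2n}{\sqrt{\lambda_J}}\,\nm{N}\,\nm\br\preceq\sqrt{\lambda_J}\,(\sqrt\tau\,b+\tau).
\]
Now $\Pi y=\Pi\br-\Pi u+(\Pi S+\Pi N)\delta$. Here $\nm{\Pi u}\preceq\sqrt{J/n}=\sqrt{\lambda_Jv}$ and $\nm{\Pi S+\Pi N}\preceq\sqrt{\lambda_J}$. With \eqref{step3} we arrive at
\[
b\preceq\sqrt\tau\,b+\tau+\sqrt v+\nm\delta .
\]
For large $C_2$, the first term on the right is absorbed by the left-hand side. The next two are $\preceq\nm\delta$. Hence $b\preceq\nm\delta$, which proves (ii).

The randomness of $\mu$ was used only to obtain \eqref{step2}. In case (i) we have $v\le\tau\le v\log n$, so that
\[
\frac\tau{1+\tau}\preceq\frac v{1+\tau}\le\Big(\frac v{1+\tau}\Big)^{1/2}.
\]
Thus \eqref{step2} follows from \eqref{step1}, and the rest of the proof applies to any bounded $\mu$ and any $\varsigma>0$.
\end{proof}

\subsection*{Dimension reduction: upper bound and consequences}

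\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{stab}, $s_J(F_{3J}TE_J)^2\ge\lambda_J/D$. Since $3J\le K\le n^{1-\varepsilon}\lambda_J$, Lemma~\ref{lem:sample}(d) gives
\[
s_J(S)\ge s_J(\bW_{3J}^tS)/\nm{\bW_{3J}}\succeq\sqrt{\lambda_J}.
\]
Thus $m\ge J$, and $\nm N^2\preceq\tau\lambda_J\le n^{-\varepsilon}\lambda_J$. It follows that $X$ is injective, with $\nm{X^+}\preceq\lambda_J^{-1/2}$. Writing $S=X-N$, we also get $\nm{(X^tX)^{-1}S^t}\preceq\lambda_J^{-1/2}$. These bounds do not involve $\phi$ or $U$. By \eqref{delta},
\[
\delta=X^+y+(X^tX)^{-1}S^tQ_Su+(X^tX)^{-1}N^tPu .
\]
We have $\E\nm y^2\le\rho J^{-2p}\nm{TE_J^\perp}^2$. Given the instruments, the entries of $u$ are independent and centered, with variance at most $2(M\rho+\sigma^2)/n$. By Markov's inequality, outside an event of probability $O(1/\log n)$, uniformly in $\phi$ and $U$,
\[
\nm y^2\preceq J^{-2p}\nm{TE_J^\perp}^2,\qquad \nm{Q_Su}^2\preceq J/n,\qquad\nm{Pu}^2\preceq m/n .
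\]
Therefore
\begin{equation}\label{upper}
\nm{\hphi_{J,K}-\phi}^2\preceq J^{-2p}\big(1+\nm{TE_J^\perp}^2/\lambda_J\big)+v+\tau^2 .
\end{equation}
The result follows, since $\nm{TE_J^\perp}^2\le MJ\lambda_J$ by \eqref{class}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For small $c>0$, the function $\phi=c\sum_{i\ge1}i^{-1}2^{-ip}e_{2^i}$ belongs to $\cW_p^\rho$. It satisfies Assumption~\ref{ass:phi} for every $\alpha>0$. The first claim follows from Theorem~\ref{thm:main}(ii), because $b^2+v\ge R_n^\diamond$ for all $J$. The second is a special case of Theorem~\ref{thm:upper}, because $n\lambda_J$ is then of order $J^{2p}$ and $2p>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We use the probe $\Xi_\phi$ of \eqref{probephi}. Lemma~\ref{lem:ball} with $i=k-1$ and the Borel--Cantelli lemma show that almost surely, the operator of $x+t\Xi_\phi$ satisfies
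\[
\nm{TE_k^\perp\phi}^2\ge\tfrac12t^2(k-1)\lambda_k\nm{\phi_{(k)}}^2\qquad\text{for all large dyadic }k.
\]
On $\cD$ we have $\kappa_k^{-2}\le\min_{k/2<j\le k}\nm{Te_j}^2\le M\lambda_{k/2}$. Assumption~\ref{ass:phi} now gives the inequality. A link condition with non-increasing weights $\lambda'_j$ would give $\kappa_k^2\le C/\lambda'_k$ and $\nm{TE_k^\perp\phi}^2\le C\lambda_k'\nm{E_k^\perp\phi}^2$, and hence \eqref{BCK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the following result of Szarek \cite{Sz}. There are numerical constants $c,C>0$ such that an $L\times L$ matrix $G$ with independent standard normal entries satisfies
\[
\P\big(s_{L-i}(G)>Ci/\sqrt L\big)\le C\exp(-ci^2)\qquad(1\le i\le L/2).
\]

As before, we may assume that $X$ is injective and $J\ge\log^3n$. Step 1 above uses only $\pi\in\cD$, and here $\tau=v$. So the case $v\ge1$ is settled by \eqref{step1}, and we assume $v<1$. Then $J\le\sqrt n$ and $\nm\delta^2\succeq v$.

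Let $A:=F_JTE_J$, $L:=\lfloor J/2\rfloor$ and $i:=\lceil\log^2n\rceil$. As a function of the first $J-L$ columns of $A$, choose an $L$-dimensional subspace of $\cF_J$ orthogonal to them. It is in particular orthogonal to $Te_1=f_1$. By \eqref{probe0}, the projections of the other columns on this subspace form a matrix $tG\operatorname{diag}(j^{-\alpha-1})_{J-L<j\le J}$, with $G$ as above. Let $Q$ project on the left singular vectors of $G$ that belong to its $i$ smallest singular values. Eventually,
\[
\nm{QA}^2\preceq J^{-2\alpha-3}=\lambda_J/J^2 .
\]
Given $A$, the vector $QTE_J^\perp\phi$ is Gaussian with covariance $t^2\sum_{j>J}j^{-2\alpha-2}[\phi]_j^2\,Q$. By Lemma~\ref{lem:ball}, eventually $\nm{QTE_J^\perp\phi}^2\succeq\lambda_Jb^2/J^2$. Both almost sure statements survive the conditioning on $\pi\in\cD$. Fix such a design, so that $Q$ is deterministic.

For $K=J$ the residual vanishes, and thus
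\[
Q\bW_J^t\bZ\delta=\psi,\qquad \psi:=Q\bW_J^t\big(\bZ E_J^\perp\phi+\varsigma\bN\mu+\varsigma\bV\big).
\]
The mean of $\psi$ is $QTE_J^\perp\phi$. Apart from the term with $\bV$, the vector $\psi-\E\psi$ is a sum of independent centered vectors of norm $O(\sqrt J/n)$ and total variance $O(i/n)$. By Lemma~\ref{lem:sample}(d), all singular values of $\bW_J$ lie eventually in $[1/2,2]$. Inequality \eqref{bern} and a Gaussian tail bound give $\nm{\psi-\E\psi}^2\preceq1/n$. Lemma~\ref{lem:ball}, applied to $\bV$, gives $\nm\psi^2\succeq1/n$. Hence $\nm\psi^2\succeq\nm{\E\psi}^2+1/n$. Moreover, $\nm{Q\bW_J^t\bZ E_J}^2\preceq\lambda_J/J^2+J/n$ by Lemma~\ref{lem:sample}(d). We obtain
\[
\nm\delta^2\succeq\frac{b^2+Jv}{1+J^2v}.
\]
If $J^2v\le1$, this is at least $\frac12n^{-(2p-1)/(2p+2a+1)}$. Otherwise it is at least $1/(2J)$, so that $\nm\delta^2\succeq\max(1/J,v)\ge n^{-1/(2a+2)}$. This suffices, because $(2p-1)(2a+1)\ge2a+2$ for $p\ge5/4$ and $a>1/2$.

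For the last claim, consider the part of $\Xi_0$ with $k<\max(j,l)\le2k$. It is a matrix of order $2k$ with independent centered Gaussian entries of standard deviation $O(k^{-\alpha-1})$. Its operator norm is therefore almost surely $O(k^{-\alpha-1/2})$. Summing over dyadic $k$ gives $\nm{TE_J^\perp}^2=O(\lambda_J)$. By Proposition~\ref{prop:stab}, \eqref{stab} holds almost surely, and \eqref{upper} completes the proof.
\end{proof}

\subsection*{Adaptive estimation}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
All probability bounds in this proof are uniform in $\phi$ and $U$. Put $\phi^\circ:=E_n\phi$, so that $\nm{\phi-\phi^\circ}^2\le\rho n^{-2p}=o(1/n)$.

\emph{The noise.} The vectors $x_i:=U_i(f_l(W_i))_{l\le K}$ are centered, with covariance at most $\sigma^2I$. Hence $n^{-1}\nm{\sum_ix_i}^2$ has mean at most $\sigma^2K$ and variance at most $\sigma^4(\eta^4K^2/n+2K)$. It exceeds $2\sigma^2K$ with probability at most $\eta^4/n+2/K$, and the sum of these bounds over $\cK_n$ tends to zero. Furthermore,
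\[
\nm{\widehat T_K(\phi-\phi^\circ)}^2\le\eta^2K\,\frac1n\sum_i(\phi-\phi^\circ)^2(Z_i),
\]
where the average has mean $o(1/n)$. With probability tending to one, we thus have
\begin{equation}\label{noise}
\nm{\widehat g_K-\widehat T_K\phi^\circ}^2\le3\sigma^2K/n\qquad\text{for all }K\in\cK_n.
\end{equation}

\emph{An oracle inequality.} Assume \eqref{noise}. The quadratic part of the criterion in Definition~\ref{def:adapt}(ii) dominates $\nm h^2$, and the minimum of the criterion is non-negative. So $\nm{\tphi_k-\phi^\circ}^2$ is at most the value of the criterion at $\phi^\circ$. As $2p>1$, we have $\pen_k(\phi^\circ)\le\rho k^{-2p}$, and therefore
\[
\nm{\tphi_k-\phi^\circ}^2\le3\widehat v_k+4\rho k^{-2p}.
\]
Since $\pen_k$ is non-increasing in $k$, the sequence $\widehat v_k$ is non-decreasing. It follows that $\Upsilon_k\le16\rho k^{-2p}$. By the definition of $\widehat k$,
\[
\nm{\tphi_{\widehat k}-\tphi_k}^2\le\Upsilon_{k\wedge\widehat k}+12\widehat v_{k\vee\widehat k}\le2(\Upsilon_k+12\widehat v_k).
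\]
Consequently,
\begin{equation}\label{oracle}
\nm{\tphi_{\widehat k}-\phi^\circ}^2\le54\widehat v_k+72\rho k^{-2p}\qquad\text{for all }k\in\cK_n.
\end{equation}

\emph{The size of $\widehat v_k$.} Take $k\in\cK_n$ of order $n^{1/(2p+2a+1)}$. Let $k'$ be the smallest dyadic integer with $k'\ge(D+1)k$, and let $K=4k'$. By \eqref{stab},
\[
\nm h^2\le D\lambda_{k'}^{-1}\nm{F_KTh}^2+(D+1)\nm{E_{k'}^\perp h}^2\le D\lambda_{k'}^{-1}\nm{F_KTh}^2+\pen_k(h).
\]
For $h\in\cE_n$, the Cauchy--Schwarz inequality gives
\[
\nm{(\widehat T_K-F_KT)h}^2\le\Theta\,\{\nm h^2+\pen_k(h)\},\qquad \Theta:=\sum_{j\le n}\min(1,k/j)\nm{(\widehat T_K-F_KT)e_j}^2 .
\]
We have $\E\Theta\le MKk(1+\log n)/n$, so that $\E\Theta/\lambda_{k'}=O(k^{1-2p}\log n)\to0$. With probability tending to one, $2D\Theta/\lambda_{k'}\le1/2$, and then
\[
\nm h^2\le4D\lambda_{k'}^{-1}\nm{\widehat T_Kh}^2+3\pen_k(h)\qquad\text{for all }h\in\cE_n.
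\]
Thus $\widehat v_k\le4D\sigma^2K/(n\lambda_{k'})=O(R_n^*)$, and \eqref{oracle} gives the result.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:ball}
Let $\zeta$ be a standard normal vector. For every matrix $B$, vector $x$ and $i\ge1$,
\[
\P\big(\nm{x+B\zeta}^2<i\,s_i(B)^2/2\big)\le\exp(-i/16).
\]
\end{lemma}
\begin{proof}
By Anderson's inequality, the probability is largest for $x=0$. By the singular value decomposition, it is then at most $\P(\chi^2_i\le i/2)$. Now apply $\P(\chi_i^2\le i-2\sqrt{is})\le\exp(-s)$, from \cite[Lemma~1]{LM}, with $s=i/16$.
\end{proof}

For $\phi$ as in Assumption~\ref{ass:phi}, let $\chi_k:=\phi_{(k)}/\nm{\phi_{(k)}}$ and
\begin{equation}\label{probephi}
\Xi_\phi(z,w):=\sum_k\sqrt{\lambda_k}\,\chi_k(z)\sum_{l=2}^k\xi'_{lk}f_l(w).
\end{equation}
The outer sum runs over all sufficiently large dyadic $k$, and the $\xi'_{lk}$ are independent and standard normal.

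\begin{lemma}\label{lem:probe}
Almost surely, $\Xi_0$ and $\Xi_\phi$ belong to $\cX$, and the function $\mu$ in \eqref{mu} is bounded.
\end{lemma}
\begin{proof}
Split the three series into pieces indexed by dyadic $k$. These are, respectively, the terms with $k<\max(j,l)\le2k$, the $k$-th term of \eqref{probephi}, and the terms with $k<j\le2k$. By $\chi^2$ tail bounds and the Borel--Cantelli lemma, the pieces of the two kernels almost surely have $L^2$-norm $O(k^{-\alpha})$. They involve only basis functions with indices between $2$ and $2k$. This gives the vanishing marginals and \eqref{class} with a finite constant.

Each piece is a centered Gaussian field. Its pointwise standard deviation is at most $\sigma_k$, where $\sigma_k$ is $O(k^{-\alpha})$, $O(k^{\alpha'-\alpha})$ and $O(\log^{-2}k)$, respectively. By Assumption~\ref{ass:basis}, its Lipschitz constant is almost surely $O(k^C)$ for some $C$. A union bound over a grid of mesh $k^{-C-1}$ shows that its supremum norm is almost surely $O(\sigma_k\sqrt{\log k}+1/k)$. This is summable over dyadic $k$.
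\end{proof}

The next lemma is the usual net argument for rectangular matrices, with a norm adapted to the shift. Bounds of this type under much weaker assumptions are due to Tikhomirov \cite{Ti}.

\begin{lemma}\label{lem:shift}
There is a numerical constant $\varepsilon>0$ with the following property. Let $B$ be a fixed matrix with $2k$ rows and at most $k$ columns, and let $G$ be of the same size with independent standard normal entries. Then the smallest singular value of $B+G$ is at least $\varepsilon\sqrt{2k}$ with probability at least $1-2\exp(-k)$.
\end{lemma}
\begin{proof}
Put $L=\sqrt{2k}$ and $|x|:=\max\{\nm x,\nm{Bx}/(4L)\}$. Since $\E\nm G\le2L$, Gaussian concentration gives $\nm G\le3L$ outside an event of probability $\exp(-k)$. In that case $\nm{(B+G)x}\le7L|x|$ for all $x$. Moreover, for $\varepsilon\le1$, every Euclidean unit vector with $\nm{(B+G)x}\le\varepsilon L$ then satisfies $|x|\le1$.

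The set of Euclidean unit vectors with $|x|\le1$ contains an $\varepsilon$-net for $|\cdot|$ with at most $(3/\varepsilon)^k$ points. If the assertion fails and $\nm G\le3L$, one of these points satisfies $\nm{(B+G)x}\le8\varepsilon L$. For a given point, we bound the Gaussian density by its maximum and find that this has probability at most $(8\sqrt{\mathrm e}\,\varepsilon)^{2k}$. The union bound is $(192\,\mathrm e\,\varepsilon)^k$, which equals $\exp(-k)$ for $\varepsilon=1/(192\,\mathrm e^2)$.
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tr} in the following form. Let $A_1,\dots,A_n$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\nm{A_i}\le H$, and that $\sum_i\E A_iA_i^t$ and $\sum_i\E A_i^tA_i$ have norm at most $\Sigma$. Then, for a numerical constant $C$ and $n\ge2$,
\begin{equation}\label{bern}
\P\Big(\Big\|\sum\nolimits_iA_i\Big\|>C\big(\sqrt{\Sigma\log n}+H\log n\big)\Big)\le n^{-6}.
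\end{equation}

\begin{lemma}\label{lem:sample}
Let $\pi\in\cD$, and let $Q=Q_{n,J,K}$ be orthogonal projections in $\mathbb R^n$ which depend on the sample only through $W_1,\dots,W_n$. Eventually:
\begin{itemize}
\item[(a)] $s_i(S)^2\preceq\lambda_i+1/n$ for $i\le J$.
\item[(b)] $\nm{Q\bN E_J}^2\preceq(\rk Q+J)/n$.
\item[(c)] $\nm N_\HS^2\succeq mJ/n$ if $m\ge J\ge\log^2n$.
\item[(d)] For $L\le n$ we have $\nm{\bW_L}\le\log n$ and
\[
\nm{\bW_L^t\bW_L-I}^2+\nm{(\bW_L^t\bW-F_L)TE_J}^2\preceq L/n,\qquad\nm{(\bW_J^t\bZ-F_JT)E_J}^2\preceq J/n .
\]
\item[(e)] Under Assumption~\ref{ass:phi} and \eqref{error}, $\nm y^2\preceq\nm{TE_J^\perp\phi}^2+1/n$ and $\nm{Qu}^2\preceq\rk Q/n$.
\end{itemize}
\end{lemma}
\begin{proof}
We note two facts. First, $\sum_j(Te_j)^2(w)=\int\pi(z,w)^2dz\le M$. Second, by \eqref{bern}, an average of $n$ independent, non-negative and uniformly bounded variables is at most twice its mean plus $O(\log n/n)$, outside an event of probability $n^{-6}$.

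(a) These facts and \eqref{class} give $\nm S^2\le M$ and $\nm{SE_k^\perp}_\HS^2\preceq k^{-2\alpha}+1/n$. For $i\ge2$, take $k=\lfloor i/2\rfloor$ and use $s_i(S)^2\le s_k(SE_k^\perp)^2\le\nm{SE_k^\perp}_\HS^2/k$.

(b) Given the instruments, the vectors $x_i:=(e_j(Z_i)-Te_j(W_i))_{j\le J}$ are independent and centered. They have norm at most $2\eta\sqrt J$ and covariance at most $MI$. If $Q_i$ is the $i$-th column of $Q$, then $Q\bN E_J=n^{-1/2}\sum_iQ_ix_i^t$. As $\sum_iQ_iQ_i^t=Q$, inequality \eqref{bern} applies with $H^2=4\eta^2J/n$ and $\Sigma=(4\eta^2J+M\rk Q)/n$.

(c) For $j\ge2$ we have $\operatorname{Var}(e_j(Z)|W)=\min_c\int(e_j-c)^2\pi(\cdot,W)\ge1/M$. Given the instruments, $n\nm{Ne_j}^2$ is thus a quadratic form with matrix $P$ in independent, centered, bounded variables, and its mean is at least $m/M$. By the Hanson--Wright inequality \cite{RV}, such a form deviates from its mean by more than $s$ with probability at most $2\exp(-c\min\{s^2/\nm P_\HS^2,s/\nm P\})$. Take $s=m/(2M)$ and sum over $2\le j\le J$.

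(d) The three matrices are centered sums of $n$ independent rank-one matrices. Inequality \eqref{bern} applies with $H$ and $\Sigma$ of order $L/n$ for the first two, by the first fact above, and of order $J/n$ for the third. For the first matrix it gives in particular $\nm{\bW_L}^2=O(\log n)$.

(e) The functions $E_J^\perp\phi$ are uniformly bounded, because $\sum_j|[\phi]_j|<\infty$. The bound on $y$ follows from the second fact above. The vector $Q\bN(E_J^\perp\phi+\varsigma\mu)$ is treated as in (b), with a single column. Finally, $n\nm{Q\bV}^2$ is conditionally $\chi^2$-distributed with $\rk Q$ degrees of freedom.
\end{proof}

\begin{lemma}\label{lem:alias}
Let $\phi$ satisfy Assumption~\ref{ass:phi}. For almost every design we have eventually, for $\log^3n\le J\le K\le n$ and $i=\lfloor J/9\rfloor$,
\[
\nm{\Pi y}^2\succeq\lambda_J\,b^2\,s_{2i}(\Pi\bW_J)^2 .
\]
\end{lemma}
\begin{proof}
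The statement involves only the kernel and the sequence $W_1,W_2,\dots$, whose law is the same for all designs. We choose a version of $Th(w)$ that is jointly measurable in the kernel and in $w$. Then the statement makes sense for any square integrable kernel, and the exceptional set is Borel. Consider the kernel $x+t\Xi_\phi$, with $\Xi_\phi$ independent of the $W_i$.

Let $k$ be dyadic with $J\le k<2J$. Condition on the $W_i$ and on all coefficients in \eqref{probephi} except $\xi'_{2k},\dots,\xi'_{Jk}$. Since $\chi_k$ is orthogonal to $\cE_J$, this fixes $S$ and hence $\Pi$. Since $\langle\chi_k,E_J^\perp\phi\rangle=\nm{\phi_{(k)}}$, the vector $\Pi y$ is a translate of
\[
t\sqrt{\lambda_k}\,\nm{\phi_{(k)}}\sum_{l=2}^J\xi'_{lk}\,\Pi\bW f_l .
\]
The matrix with columns $\Pi\bW f_l$, $2\le l\le J$, is $\Pi\bW_J$ with one column deleted. Its $i$-th singular value is thus at least $s_{2i}(\Pi\bW_J)$. By Lemma~\ref{lem:ball},
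\[
\nm{\Pi y}^2\ge\tfrac12t^2\,i\,\lambda_k\nm{\phi_{(k)}}^2\,s_{2i}(\Pi\bW_J)^2
\]
outside an event of probability $\exp(-i/16)=O(n^{-5})$. By Assumption~\ref{ass:phi}, for large $n$ the factor $\frac12t^2i\lambda_k\nm{\phi_{(k)}}^2$ is at least $(\log n)^{-c_1-1}\lambda_Jb^2$. The claimed bound therefore holds eventually under the joint law of the probe and the instruments. Fubini's theorem completes the proof.
\end{proof}

\end{document}
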